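\documentclass[a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sphere}{{\mathbb S^{d-1}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}[1]{\langle#1\rangle}
\DeclareMathOperator{\E}{\mathbb E}

\title{Slicing of Invariant Functions:\\ Trading Symmetry for Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
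Slicing writes a function on $\R^d$ as an average
$\Phi(x)=\E_\xi[f(\xi,\inn{x,\xi})]$ of one-dimensional functions over uniformly
distributed directions. For radial functions $\Phi=F(\|\cdot\|)$, Rux, Quellmalz and
Steidl obtained a continuous $f$ from a Fourier formula, assuming
$\lfloor d/2\rfloor$ continuous derivatives of $F$ and a growth condition.
We replace these assumptions by a necessary and sufficient condition for a
continuous $f$ to exist. Then we remove radiality. For $d\ge3$ and functions
invariant under any closed group $G\subset\mathrm O(d)$, we show that the critical
order of smoothness is $s=d-1-q/2$, where $q$ is the smallest dimension of an orbit
on the unit sphere. We also settle the endpoint for local moduli of smoothness
$h^s\gamma(h)$ with a mildly varying factor $\gamma$. The Fourier formula gives a
continuous $f$ for all compactly supported functions in such a class exactly when
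$\gamma$ satisfies the Dini condition. In the radial case, this condition is also
needed for the existence of a continuous $f$. For every group that is not
transitive on the sphere, all functions in the class have a continuous $f$ exactly
when $\gamma(h)\to0$. The existence results hold on all of $\R^d$ without growth
assumptions.
\end{abstract}

\section{Introduction}

Many kernel methods spend most of their time on the sums
$\sum_{i=1}^N\alpha_i\Phi(x_i-x_j)$, $j=1,\dots,N$, with points $x_i\in\R^d$.
For a radial kernel $\Phi=\mathcal R_dF\coloneqq F(\|\cdot\|)$, the slicing method
of Hertrich \cite{Her24} turns them into one-dimensional sums. It discretizes the
expectation in
\begin{equation}\label{eq:radial}
F(\|x\|)=\E_{\xi\sim\sigma}\big[f(|\inn{x,\xi}|)\big],\qquad x\in\R^d,
\end{equation}
where $\sigma$ is the uniform distribution on the sphere $\sphere$. This reduction
does not need the same function on every line. It applies to any kernel with a
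representation
\begin{equation}\label{eq:slice}
\Phi(x)=R^*f(x)\coloneqq\E_{\xi\sim\sigma}\big[f(\xi,\inn{x,\xi})\big],
\qquad x\in\R^d .
\end{equation}
We call such an $f$ a \emph{profile} of $\Phi$. A continuous profile can be
evaluated pointwise, and on bounded data it gives a bounded Monte Carlo estimator.
We ask which functions have one.

Rux, Quellmalz and Steidl \cite{RQS} studied this question for radial functions by
means of the tempered distribution
\begin{equation}\label{eq:walk}
f=(\mathcal F_1\circ\mathcal R_d^\star\circ\mathcal F_d^{-1})[\mathcal R_dF],
\end{equation}
whose definition is recalled in Section~\ref{sec:back}. By \cite[Thm.~4.7]{RQS},
relation \eqref{eq:radial} holds at the continuity points of $F$ if $\mathcal R_dF$
and $f$ are slowly increasing functions and $f$ is continuous. By
\cite[Cor.~4.9]{RQS}, it holds with a continuous $f$ if $d\ge3$ and
$F\in\cc^{\lfloor d/2\rfloor}([0,\infty))$ has a slowly increasing derivative of
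order $\lfloor d/2\rfloor$. This leaves a gap to the necessary condition in
\cite[Thm.~2.3]{RQS}. For odd $d$, Rux, Hertrich and Neumayer \cite[Prop.~4]{RHN}
later wrote $F\mapsto f$ as a differential operator and extended it to a map
$H^{(d-1)/2}([0,1])\to L^2([0,1])$.

For general functions, \eqref{eq:slice} is a question about the range of the dual
Radon transform $R^*$. Range theorems for infinitely differentiable functions are
due to Hertle \cite{Hertle}, Solmon \cite{Sol87} and Katsevich \cite{Kat01}, and
distributions are treated in \cite{Lud66,Uns23}. For profiles in $L^p$,
$1<p<\infty$, see the Sobolev embeddings of He and Tian \cite{HT26}. Without
symmetry, the classical inversion formula costs $d-1$ derivatives in the maximum
norm on each frequency band. This count also underlies the sharp comparisons of
Wasserstein and sliced Wasserstein distances in \cite{CFMW,Zig26}.

In this paper, we determine the smoothness needed for a continuous profile under
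\emph{every} orthogonal symmetry in dimension $d\ge3$. For a closed subgroup
$G\subset\mathrm O(d)$, put
\begin{equation}\label{eq:s}
q\coloneqq\min_{\xi\in\sphere}\dim G\xi,\qquad s\coloneqq d-1-\frac q2 .
\end{equation}
Radial functions correspond to groups that are transitive on $\sphere$, where
$s=(d-1)/2$. Consider the $G$-invariant functions with local modulus of smoothness
$\mathcal O(h^s\gamma(h))$, where $\gamma$ satisfies the regularity condition
\eqref{eq:adm}. Our main result, Theorem~\ref{thm:main}, states that the following
conditions are necessary and sufficient for the respective property to hold
throughout this class.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $G$ transitive & $G$ not transitive\\\hline
Fourier profile continuous (compact support)
 & $\int_0^1\gamma(h)\frac{\mathrm dh}h<\infty$
 & $\int_0^1\gamma(h)\frac{\mathrm dh}h<\infty$\\
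some profile continuous (any growth)
 & $\int_0^1\gamma(h)\frac{\mathrm dh}h<\infty$
 & $\lim_{h\searrow0}\gamma(h)=0$
\end{tabular}
\end{center}
Thus each dimension of the smallest orbit saves half a derivative. Moreover, for
every non-transitive group there are invariant functions that have a continuous
profile although the Fourier formula does not deliver one. For radial functions,
we also characterize the individual functions $F$ with a continuous profile. This
contains \cite[Cor.~4.9]{RQS} and lowers its smoothness threshold by half a
derivative in even dimensions.

To our knowledge, the exponent \eqref{eq:s} for $0<q<d-1$ and the division of the
groups at the endpoint are new. The radial characterization uses classical tools,
namely the recursion for Matheron's turning bands operator \cite{Mat73} and
truncated Marchaud derivatives \cite[\S13]{SKM}. The main proof adapts the
parabolic localization of Seeger, Sogge and Stein \cite{SSS}, the
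Logvinenko--Sereda principle \cite{LS74}, and the stopping time argument of tent
space duality \cite{CMS}. The smallest orbit dimension is known to govern Sobolev
embeddings under symmetry \cite{HV97}. That an underdetermined equation can have a
continuous solution at an endpoint where the linear solution formula fails is
familiar from Bourgain and Brezis \cite{BB03}; see \cite{Sto22} for related
inequalities in Besov spaces.

Outline of the paper: Section~\ref{sec:back} introduces the operators and function
classes. Section~\ref{sec:radial} treats radial functions. In
Section~\ref{sec:inv}, we state the main theorem and derive it from four auxiliary
results, which are proved in the appendix. Section~\ref{sec:concl} lists what
remains open.

\section{Profiles, Symmetry and Smoothness}\label{sec:back}

Functions are complex-valued, and $B_L\subset\R^d$ is the open ball of radius $L$
around $0$. We equip $Z\coloneqq\sphere\times\R$ with the measure
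$\mathrm d\sigma\dd t$ and write $Z_L\coloneqq\sphere\times[-L,L]$. Convolution in
the last variable is denoted by $*_t$. The Fourier transform is
$\hat\Phi=\mathcal F_d\Phi=\int\e^{-2\pi\ii\inn{x,\cdot}}\Phi(x)\dd x$, and
$\omega_{d-1}$ is the surface area of $\sphere$. The Radon transform
$R\psi(\xi,t)\coloneqq\int_{\xi^\perp}\psi(t\xi+y)\dd y$ of
$\psi\in\cc_c^\infty(\R^d)$ satisfies, by Fubini's theorem,
\begin{equation}\label{eq:dual}
\mathcal F_1[R\psi(\xi,\cdot)](\tau)=\hat\psi(\tau\xi),\qquad
\int_{\R^d}(R^*f)\,\psi=\int_Zf\,R\psi\quad\text{for }f\in L^1_{\rm loc}(Z).
\end{equation}

If $\mathcal R_dF$ is a regular tempered distribution, then \eqref{eq:walk} is the
even tempered distribution with
$\inn{f,\psi}=\inn{\mathcal F_d^{-1}[\mathcal R_dF],\mathcal R_d\hat\psi}$ for all
even Schwartz functions $\psi$ on $\R$. For any $\Phi\in\cc_c(\R^d)$, we define the
\emph{Fourier profile} as the family of tempered distributions
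\begin{equation}\label{eq:W}
\W\Phi(\xi,\cdot)\coloneqq\tfrac{\omega_{d-1}}2\,
\mathcal F_1^{-1}\big[\tau\mapsto|\tau|^{d-1}\hat\Phi(\tau\xi)\big],
\qquad\xi\in\sphere .
\end{equation}
Polar coordinates show that $\W\Phi(\xi,\cdot)$ equals \eqref{eq:walk} if $\Phi$ is
radial, and that $\W\Phi$ is a continuous profile of $\Phi$ if
$\Phi\in\cc_c^\infty(\R^d)$. Further,
$\W[\Phi(\rho\,\cdot)](\xi,t)=\W\Phi(\xi,\rho t)$ for $\rho>0$.

We measure smoothness by the differences
$\delta_y\Phi(x)\coloneqq\Phi(x+y/2)-\Phi(x-y/2)$ and set
\[
w(\Phi,h)\coloneqq\sup_{\|y\|\le h}\|\delta_y^{2d}\Phi\|_\infty,\qquad
\|\Phi\|_{(s)}\coloneqq\|\Phi\|_\infty+\sup_{0<h\le1}h^{-s}w(\Phi,h).
\]
The latter is the H\"older--Zygmund norm of order $s$. A measurable function
$\gamma\colon(0,1]\to(0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\gamma(h)\le C_\gamma\max\{h/h',h'/h\}^{1/2}\,\gamma(h')
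\quad\text{for all}\quad h,h'\in(0,1].
\end{equation}
Examples are $h^a$ with $|a|\le1/2$ and all real powers of $\log(\e/h)$.

Let $G\subset\mathrm O(d)$ be a closed subgroup, and let $q$ and $s$ be given by
\eqref{eq:s}. A function is \emph{$G$-invariant} if $\Phi\circ Q=\Phi$ for all
$Q\in G$. The class $\mathcal H_G^\gamma$ consists of all $G$-invariant
$\Phi\in\cc(\R^d)$ such that
\[
w(\chi\Phi,h)=\mathcal O\big(h^s\gamma(h)\big)\quad\text{as }h\searrow0
\quad\text{for every}\quad\chi\in\cc_c^\infty(\R^d).
\]
The Lie algebra $\mathfrak g$ of $G$ consists of skew-symmetric matrices. Each orbit
$G\xi$ is a compact submanifold with tangent space $\mathfrak g\xi$ at $\xi$. The
following gap in the values of $q$ is responsible for the two cases of the main
theorem.

\begin{lemma}\label{lem:gap}
If $d\ge3$ and $G$ is not transitive on $\sphere$, then $q\le d-3$.
\end{lemma}

\begin{proof}
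An orbit of dimension $d-1$ would be open and closed, hence the whole sphere.
Suppose that $T\coloneqq\mathfrak g\xi$ has dimension $d-2$, and let $\nu$ be a unit
vector orthogonal to $\xi$ and $T$. For $X,Y\in\mathfrak g$, skew-symmetry gives
$X\nu\in\{\xi,\nu\}^\perp=T$ and
\[
\inn{X\nu,Y\xi}-\inn{Y\nu,X\xi}=-\inn{\nu,[X,Y]\xi}=0 .
\]
Hence $A\colon X\xi\mapsto X\nu$ is a well-defined symmetric operator on
$T\ne\{0\}$. If $a$ is an eigenvalue of $A$, then $\mathfrak g(\nu-a\xi)=(A-a)T$ has
dimension at most $d-3$.
\end{proof}

\section{Slicing of Radial Functions}\label{sec:radial}

Set $S_1\coloneqq\mathrm{Id}$ and, for $m\ge2$,
\[
S_mg(r)\coloneqq c_m\int_0^1g(rt)(1-t^2)^{\frac{m-3}2}\dd t,
\]
where $c_m$ is chosen such that $S_m1=1$. We identify functions on $[0,\infty)$ with
their even extensions. Since $|\xi_1|$ has the density $c_d(1-t^2)^{(d-3)/2}$ under
$\sigma$, an even $g\in L^1_{\rm loc}(\R)$, viewed as a function on $Z$, satisfies
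$R^*g=\mathcal R_dS_dg$. If $\mathcal R_dF$ has a continuous profile $f$, we can
average $f(Q\xi,\pm t)$ over $Q\in\mathrm O(d)$ and both signs. Therefore
$\mathcal R_dF$ has a continuous profile if and only if $F=S_dg$ for some
$g\in\cc([0,\infty))$.

We first turn \cite[Thm.~4.7]{RQS} into an equivalence that needs neither continuity
nor slow increase of $f$.

\begin{theorem}\label{thm:dist}
Let $d\ge2$, let $\mathcal R_dF$ be a regular tempered distribution, and define $f$
by \eqref{eq:walk}. An even function $g\in L^1_{\rm loc}(\R)$ coincides with $f$ on
$\cc_c^\infty(\R)$ if and only if $F=S_dg$ almost everywhere. In this case,
$F(\|z\|)=\E_{\xi\sim\sigma}[g(|\inn{z,\xi}|)]$ whenever $F$ is continuous at
$\|z\|$, provided that $g$ is continuous, or that $d\ge3$ and $z\ne0$.
\end{theorem}

\begin{proof}
By Helgason's range theorem \cite[Ch.~I, \S2]{Hel99}, $R$ maps $\cc_c^\infty(\R^d)$
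bijectively onto the set of $\Psi\in\cc_c^\infty(Z)$ with
$\Psi(-\xi,-t)=\Psi(\xi,t)$ for which each moment $\int\Psi(\xi,t)t^m\dd t$ is the
restriction of a homogeneous polynomial of degree $m$. Even functions of $t$ alone
meet these conditions. Hence $\varphi\mapsto\psi\coloneqq R\varphi(\xi,\cdot)$ is a
bijection from the radial test functions on $\R^d$ onto the even test functions on
$\R$. By \eqref{eq:dual}, we have $\hat\varphi=\mathcal R_d\hat\psi$ and
\[
\inn{f,\psi}=\int_{\R^d}(\mathcal R_dF)\,\varphi,\qquad
\int_\R g\,\psi=\int_{\R^d}(\mathcal R_dS_dg)\,\varphi .
\]
This proves the equivalence. If $g$ is continuous, so is $S_dg$. For $d\ge3$, the
function $S_dg(r)=c_dr^{-1}\int_0^rg(t)(1-t^2/r^2)^{(d-3)/2}\dd t$ is continuous on
$(0,\infty)$ by dominated convergence. Finally, two functions that agree almost
everywhere agree at their common continuity points.
\end{proof}

Let $\Theta\coloneqq r\frac{\mathrm d}{\mathrm dr}$. We denote by $\cc^n_\Theta$ the
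space of all $F\in\cc([0,\infty))\cap\cc^n((0,\infty))$ with $r^lF^{(l)}(r)\to0$ as
$r\searrow0$ for $1\le l\le n$. For $0<\delta<1$, put
\[
\mathcal D_\delta H(r)\coloneqq
H(r)+\int_0^{\sqrt{1-\delta}}\frac{H(r)-H(rt)}{(1-t^2)^{3/2}}\,t\dd t .
\]

\begin{theorem}\label{thm:char}
Let $d\ge2$ and $n\coloneqq\lfloor(d-1)/2\rfloor$. Then $F=S_dg$ for some
$g\in\cc([0,\infty))$ if and only if
\begin{enumerate}[i)]
\item $F\in\cc_\Theta^n$, so that
$H\coloneqq\prod_{i=1}^n\big(1+\frac\Theta{d-2i}\big)F$ is continuous on
$[0,\infty)$, and
\item for even $d$, the functions $\mathcal D_\delta H$ converge locally uniformly on
$[0,\infty)$ as $\delta\searrow0$.
\end{enumerate}
Then $g=H$ for odd $d$ and $g=\lim_{\delta\searrow0}\mathcal D_\delta H$ for even
$d$. In particular, if $F$ vanishes on an interval $[0,L]$, so does $g$.
\end{theorem}

\begin{proof}
1. Let $J_mH(r)\coloneqq m\int_0^1H(rt)t^{m-1}\dd t$. The monomial $r^k$ is an
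eigenfunction of $S_m$ with eigenvalue
$\Gamma(\frac m2)\Gamma(\frac{k+1}2)/(\sqrt\pi\,\Gamma(\frac{m+k}2))$, and of $J_m$
with eigenvalue $m/(m+k)$. By the Weierstrass theorem, $S_{m+2}=J_mS_m$ on
$\cc([0,\infty))$. For continuous $H$, we have $\Theta J_mH=m(H-J_mH)$, and the
right-hand side vanishes at $0$. For $F\in\cc^1_\Theta$, we have
$J_m(1+\Theta/m)F(r)=\int_0^1\partial_t(t^mF(rt))\dd t=F(r)$. Hence
$J_m\colon\cc^i_\Theta\to\cc^{i+1}_\Theta$ is bijective with inverse $1+\Theta/m$
for all $i\ge0$. Consequently, $F=S_dg$ is equivalent to i) together with
$H=S_{d-2n}g$. This settles odd $d$.

2. For even $d$, it remains to solve $H=S_2g$. We have
\[
\mathcal D_\delta H(r)=\frac{H(r)}{\sqrt\delta}
-\frac12\int_0^{1-\delta}\frac{H(r\sqrt\tau)}{(1-\tau)^{3/2}}\dd\tau,\qquad
S_2g(r\sqrt\tau)=\frac1\pi\int_0^\tau\frac{g(r\sqrt v)}{\sqrt{v(\tau-v)}}\dd v .
\]
A primitive of $\tau\mapsto(\tau-v)^{-1/2}(1-\tau)^{-3/2}$ is
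$\frac2{1-v}\sqrt{\frac{\tau-v}{1-\tau}}$. Fubini's theorem therefore gives
\[
\mathcal D_\delta S_2g(r)=\int_0^1g(r\sqrt v)\,k_\delta(v)\dd v,\qquad
k_\delta(v)\coloneqq
\frac{\sqrt{1-v}-\sqrt{(1-v-\delta)_+}}{\pi\sqrt{\delta v}\,(1-v)} .
\]
Here $0\le k_\delta(v)\le\sqrt\delta\,v^{-1/2}(1-v)^{-3/2}$, and $g=1$ shows that
$\int_0^1k_\delta=1$. Thus $\mathcal D_\delta S_2g\to g$ locally uniformly for every
continuous $g$. Conversely, let $\mathcal D_\delta H\to g$ locally uniformly. Both
$S_2$ and $\mathcal D_\delta$ are superpositions of dilations, so they commute, and
$S_2g=\lim_{\delta\searrow0}\mathcal D_\delta S_2H=H$.
\end{proof}

\begin{corollary}\label{cor:radial}
Let $d\ge3$, $n=\lfloor(d-1)/2\rfloor$ and $F\in\cc^n([0,\infty))$. For even $d$,
assume that for each $L>0$ the modulus of continuity $\varpi_L$ of $F^{(n)}$ on
$[0,L]$ satisfies $\int_0^1\varpi_L(h)h^{-3/2}\dd h<\infty$. Then \eqref{eq:radial}
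holds everywhere with a unique $f\in\cc([0,\infty))$. If $F$ is slowly increasing,
then $f$ agrees with \eqref{eq:walk} on $\cc_c^\infty(\R)$.
\end{corollary}

\begin{proof}
Clearly $F\in\cc^n_\Theta$. Since $H$ is a linear combination of the functions
$r^lF^{(l)}(r)$, $l\le n$, we have
$|H(r)-H(rt)|\le C\big(\varpi_L(L(1-t))+1-t\big)$ for $r\le L$ and $0\le t\le1$. Now
apply Theorems~\ref{thm:char} and~\ref{thm:dist}.
\end{proof}

For even $d$, it thus suffices that $F^{(d/2-1)}$ is locally H\"older continuous of
some order larger than $1/2$, while \cite[Cor.~4.9]{RQS} requires it to be
continuously differentiable.

\section{Slicing of Invariant Functions}\label{sec:inv}

From now on, $d\ge3$. Unless stated otherwise, constants $C$ depend only on $d$,
$G$, the radius $L$ and fixed auxiliary functions. The following theorem is our
main result.

\begin{theorem}\label{thm:main}
Let $d\ge3$, let $G\subset\mathrm O(d)$ be a closed subgroup, let $s=d-1-q/2$ be as
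in \eqref{eq:s}, and let $\gamma$ be admissible.
\begin{enumerate}[i)]
\item The Fourier profile $\W\Phi$ is a continuous profile of $\Phi$ for every
compactly supported $\Phi\in\mathcal H_G^\gamma$ if and only if
\begin{equation}\label{eq:dini}
\int_0^1\gamma(h)\,\frac{\mathrm dh}h<\infty .
\end{equation}
\item Let $G$ be transitive on $\sphere$. Then every $\Phi\in\mathcal H^\gamma_G$ has
a profile in $\cc(Z)$ if and only if \eqref{eq:dini} holds.
\item Let $G$ not be transitive on $\sphere$. Then every
$\Phi\in\mathcal H^\gamma_G$ has a profile in $\cc(Z)$ if and only if
$\lim_{h\searrow0}\gamma(h)=0$. More generally, a $G$-invariant $\Phi\in\cc(\R^d)$
has such a profile if $w(\chi\Phi,h)=o(h^s)$ for all $\chi\in\cc_c^\infty(\R^d)$.
\end{enumerate}
\end{theorem}

If $q$ is even, then $s$ is an integer, and the last condition holds for all
$\Phi\in\cc^s(\R^d)$.

\begin{example}
i) Kernels $F(\|x\|,\|y\|)$ on $\R^{d_1}\times\R^{d_2}$ with $1\le d_1\le d_2$ are
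invariant under $\mathrm O(d_1)\times\mathrm O(d_2)$. Here $q=d_1-1$ and
$s=d_2+(d_1-1)/2$. On $\R^3\times\R^3$, every such kernel of class $\cc^4$ has a
continuous profile, while some compactly supported kernel with
$\|\Phi\|_{(4)}<\infty$ has none.

ii) Consider functions of $N\ge2$ points in $\R^n$, $n\ge2$, that are invariant under
the simultaneous action of $\mathrm O(n)$. The smallest orbits are those of
configurations spanning a line, so that $q=n-1$ and $s=nN-(n+1)/2$.
\end{example}

\subsection{Dyadic Pieces of the Fourier Profile}

Fix an even $\beta_0\in\cc_c^\infty((-2,2))$ with $\beta_0=1$ on $[-1,1]$. Let
$\beta\coloneqq\beta_0-\beta_0(2\,\cdot)$ and $\beta_j\coloneqq\beta(2^{-j}\cdot)$
for $j\ge1$. For $\Phi\in\cc_c(B_L)$ and $j\ge0$, define the continuous functions
\[
\W_j\Phi(\xi,t)\coloneqq\tfrac{\omega_{d-1}}2
\int_\R\beta_j(\tau)|\tau|^{d-1}\hat\Phi(\tau\xi)\,\e^{2\pi\ii\tau t}\dd\tau .
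\]
Then $\|\W_0\Phi\|_\infty\le C\|\Phi\|_\infty$, and
$\sum_j\W_j\Phi(\xi,\cdot)=\W\Phi(\xi,\cdot)$ as distributions. Moreover,
\begin{equation}\label{eq:LP}
R^*\sum_{j=0}^J\W_j\Phi
=\mathcal F_d^{-1}\big[\beta_0(2^{-J}\|\cdot\|)\hat\Phi\big]\longrightarrow\Phi
\quad\text{uniformly as }J\to\infty .
\end{equation}
The symmetry enters through the next proposition, which is proved in
Appendix~\ref{app:dyadic}.

\begin{proposition}\label{prop:dyadic}
Let $\Phi\in\cc_c(B_L)$ be $G$-invariant, $j\ge1$ and
$\varepsilon_j\coloneqq2^{js}w(\Phi,2^{-j})$. Then
$\|\W_j\Phi\|_\infty\le C\varepsilon_j$. For all $(\xi_0,t_0)\in Z$ and
$2^{-j}\le r\le1$, we have
\begin{equation}\label{eq:square}
r^{1-d}\int_{\|\xi-\xi_0\|\le r}\ \sup_{|t-t_0|\le r}|\W_j\Phi(\xi,t)|^2\dd\sigma(\xi)
\le C\varepsilon_j^2\,(2^jr)^{q+2-d}.
\end{equation}
\end{proposition}

If $G$ is not transitive, the last exponent is at most $-1$ by Lemma~\ref{lem:gap}.
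The fine pieces are then large only in a small fraction of the directions. This
allows us to add infinitely many pieces of equal size when they are tested against
a Radon transform. The proof is given in Appendix~\ref{app:sum}.

\begin{proposition}\label{prop:sum}
Let $g_1,\dots,g_J\in\cc(Z)$ with $|g_j|\le1$. Assume that
$\mathcal F_1[g_j(\xi,\cdot)]$ is supported in $[-2^{j+1},2^{j+1}]$ for all $\xi$,
and that
\[
r^{1-d}\int_{\|\xi-\xi_0\|\le r}\ \sup_{|t-t_0|\le r}|g_j(\xi,t)|^2\dd\sigma(\xi)
\le(2^jr)^{-1}
\]
for all $(\xi_0,t_0)\in Z$ and $2^{-j}\le r\le1$. Then, with $C$ independent of $J$,
\[
\sum_{j=1}^J\Big|\int_Zg_j\,R\psi\Big|\le C\|R\psi\|_{L^1(Z)}
\quad\text{for all}\quad\psi\in\cc_c^\infty(B_L).
\]
\end{proposition}

\subsection{Existence of Continuous Profiles}

To make profiles continuous and to join them, we subtract elements of the null
space of $R^*$. The following lemma is proved in Appendix~\ref{app:null}.

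\begin{lemma}\label{lem:null}
Let $f\in\cc(Z)$ and $g\in L^\infty(Z)$ satisfy $R^*f=R^*g$ almost everywhere on
$B_{L+1}$. For each $\varepsilon>0$, there is $\tilde f\in\cc(Z)$ with
$R^*\tilde f=R^*f$ on $\R^d$ and $\sup_{Z_L}|\tilde f|\le\|g\|_\infty+\varepsilon$.
\end{lemma}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
1. By \eqref{eq:adm}, condition \eqref{eq:dini} is equivalent to
$\sum_j\gamma(2^{-j})<\infty$. If it holds and $\Phi\in\mathcal H_G^\gamma$ has
compact support, then $\sum_j\W_j\Phi$ converges uniformly on $Z$ by
Proposition~\ref{prop:dyadic}. Its sum is a profile of $\Phi$ by \eqref{eq:LP}. This
proves sufficiency in i).

2. We claim that $\Phi$ has a continuous profile if
\begin{equation}\label{eq:local}
\text{for every integer $L\ge1$ there is $f_L\in\cc(Z)$ with $R^*f_L=\Phi$ on
$B_{L+1}$.}
\end{equation}
Indeed, Lemma~\ref{lem:null} with $f=f_{L+1}-f_L$ and $g=0$ provides $e_L\in\cc(Z)$
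with $R^*e_L=R^*(f_{L+1}-f_L)$ and $\sup_{Z_L}|e_L|\le2^{-L}$. The series
$f_1+\sum_Le_L$ converges locally uniformly to a profile of $\Phi$.

Fix $L$ and a radial $\chi\in\cc_c^\infty(B_{L+2})$ with $\chi=1$ on $B_{L+1}$, and
put $\Psi\coloneqq\chi\Phi$. In case ii), Step~1 shows that $f_L=\W\Psi$ fulfills
\eqref{eq:local}.

3. In case iii), we have $w(\Psi,h)=o(h^s)$. Let $\Psi^\delta$ be the convolution of
$\Psi$ with a nonnegative radial mollifier of width $\delta$. Since
\[
w(\Psi-\Psi^\delta,h)\le\min\big\{2w(\Psi,h),\,4^d\|\Psi-\Psi^\delta\|_\infty\big\},
\]
we get $\|\Psi-\Psi^\delta\|_{(s)}\to0$. Hence $\Psi=\sum_k\Psi_k$ with $G$-invariant
$\Psi_k\in\cc_c^\infty(B_{L+2})$ and $\sum_k\|\Psi_k\|_{(s)}<\infty$. By
Proposition~\ref{prop:dyadic} and Lemma~\ref{lem:gap}, we can apply
Proposition~\ref{prop:sum} to $g_j=\W_j\Psi_k/(C\|\Psi_k\|_{(s)})$ whenever
$\Psi_k\neq0$. Together with \eqref{eq:dual} and \eqref{eq:LP}, this yields
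\[
\Big|\int_{\R^d}\Psi_k\,\psi\Big|\le C\|\Psi_k\|_{(s)}\|R\psi\|_{L^1(Z)}
\quad\text{for all}\quad\psi\in\cc_c^\infty(B_{L+2}).
\]
By the Hahn--Banach theorem, the functional $R\psi\mapsto\int\Psi_k\psi$ is
represented by some $g\in L^\infty(Z)$ with $\|g\|_\infty\le C\|\Psi_k\|_{(s)}$. Thus
$R^*g=\Psi_k=R^*\W\Psi_k$ almost everywhere on $B_{L+2}$. Lemma~\ref{lem:null} now
gives a continuous profile of $\Psi_k$ that is bounded by
$C\|\Psi_k\|_{(s)}+2^{-k}$ on $Z_{L+1}$. The sum of these profiles converges
uniformly on $Z_{L+1}$, and any continuous extension of it to $Z$ fulfills
\eqref{eq:local}.
\end{proof}

\subsection{Sharpness}

Profiles are not unique, so a counterexample has to exclude all of them at once. We
use the following functions, which are constructed near a smallest orbit in
Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
There are $\xi_0\in\sphere$, $c>0$ and $j_0\in\N$ with the following property. For
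$\lambda\ge2^{j_0}$, there exist a $G$-invariant $\Phi_\lambda\in\cc_c^\infty(B_1)$, a
function $\psi_\lambda\in\cc_c^\infty(B_1)$ and $t_\lambda\in[\frac14,1]$ such that
\begin{enumerate}[a)]
\item $\|D^\alpha\Phi_\lambda\|_\infty\le C_\alpha\lambda^{|\alpha|}$ for every
multi-index $\alpha$,
\item $\int(R^*f)\,\psi_\lambda\to0$ as $\lambda\to\infty$ for every $f\in\cc(Z)$,
\item $|\int\Phi_\lambda\psi_\lambda|\ge c\lambda^s$ and
$|\W\Phi_\lambda(\xi_0,t_\lambda)|\ge c\lambda^s$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
1. For $a\in\ell^\infty$ and numbers $\rho_j\in[\frac14,1]$, consider
\begin{equation}\label{eq:series}
\Phi^a\coloneqq\sum_{j\ge j_0}a_j\gamma(2^{-j})2^{-js}\,\Phi_{2^j}(\rho_j\,\cdot).
\end{equation}
By a), \eqref{eq:adm} and $1\le s\le d-1$, the series converges uniformly, and for
$\chi\in\cc_c^\infty(\R^d)$,
\[
w(\chi\Phi^a,h)\le C\sum_j\gamma(2^{-j})2^{-js}\min\{1,2^jh\}^{2d}\le Ch^s\gamma(h),
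\]
where $C$ also depends on $a$, $\chi$ and $\gamma$. Hence $\Phi^a$ is a compactly
supported member of $\mathcal H_G^\gamma$.

2. Assume that \eqref{eq:dini} fails, and take $\rho_j=t_{2^j}$. Suppose that
$\W\Phi^a(\xi_0,\cdot)$ is a continuous function for every $a$. Since it depends
continuously on $a$ as a distribution, the resulting linear map
$\ell^\infty\to\cc([-1,1])$ has a closed graph and is bounded. We evaluate it at
$t=1$ for finitely supported $a$ with suitable phases. By c), the sums
$\sum_{j=j_0}^J\gamma(2^{-j})$ are then bounded, a contradiction. Thus some
$\W\Phi^a(\xi_0,\cdot)$ is not a continuous function, which proves necessity in i).
If $G$ is transitive, then $\Phi^a$ is radial, and it has no continuous profile by
Theorem~\ref{thm:dist} and the averaging argument preceding it. This proves
necessity in ii).

3. Assume that $\gamma(h)\not\to0$. By \eqref{eq:adm}, the numbers $\gamma(2^{-j})$
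stay above a positive constant for infinitely many $j$. Among the corresponding
values $2^j$, choose $\lambda_1<\lambda_2<\dots$ inductively such that
\[
\Big|\int\sum_{i<k}\lambda_i^{-s}\Phi_{\lambda_i}\,\psi_{\lambda_k}\Big|\le\frac c4
\qquad\text{and}\qquad
\lambda_k^{-s}\Big|\int\Phi_{\lambda_k}\psi_{\lambda_i}\Big|\le2^{-k}\,\frac c4
\quad\text{for }i<k .
\]
The first requirement can be met by b), because the finite sum lies in
$\cc_c^\infty(\R^d)$ and so has a continuous profile. The second can be met by a).
The function $\Phi\coloneqq\sum_k\lambda_k^{-s}\Phi_{\lambda_k}$ is of the form
\eqref{eq:series}, and $|\int\Phi\,\psi_{\lambda_k}|\ge c/2$ for all $k$ by c). By b),
it has no continuous profile.
\end{proof}

\section{Conclusions}\label{sec:concl}

Theorems~\ref{thm:dist} and~\ref{thm:char} describe exactly when a radial function
has a continuous sliced function, and identify it with the Fourier formula
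\eqref{eq:walk} whenever $\mathcal R_dF$ is a regular tempered distribution. For
$d\ge3$, Theorem~\ref{thm:main} places the radial case at one end of a scale of
critical exponents $d-1-q/2$. It is the only case in which the Dini condition
cannot be avoided by choosing another profile.

For non-radial functions, our conditions are sharp for smoothness classes, but they
do not characterize individual functions. The profile in
Theorem~\ref{thm:main}\,iii) comes from the Hahn--Banach theorem, and we have not
tracked how the constants depend on $d$. Finite groups in dimension $d=2$ are not
covered, since the exponent in \eqref{eq:square} is zero for them.

\appendix

\section{Proof of Proposition \ref{prop:dyadic}}\label{app:dyadic}

1. \emph{Reduction to a bounded function.} Let $\lambda\coloneqq2^j$ and
$u\coloneqq\int\delta_{\zeta/\lambda}^{2d}\Phi\dd\sigma(\zeta)$. This function is
$G$-invariant, is supported in $B_{L+d}$, and satisfies
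$\lambda^s\|u\|_\infty\le\varepsilon_j$. We have
$\hat u(\tau\xi)=m(\tau/\lambda)\hat\Phi(\tau\xi)$, where
$m(\tau)\coloneqq(-4)^d\int\sin^{2d}(\pi\tau\zeta_1)\dd\sigma(\zeta)$ is smooth and
nonzero for $\tau\ne0$. Define $\kappa$ by
$\hat\kappa(\tau)\coloneqq\frac{\omega_{d-1}}2|\tau|^{d-1}\beta(\tau)/m(\tau)$, which
is smooth and supported in $\frac12\le|\tau|\le2$. Then $\W_j\Phi=Tu$, where
\[
Tv(\xi,t)\coloneqq\lambda^d\int_{\R^d}v(x)\,\kappa\big(\lambda(t-\inn{x,\xi})\big)\dd x
=\lambda^{d-1}\int_\R\hat v(\tau\xi)\hat\kappa(\tau/\lambda)\,\e^{2\pi\ii\tau t}\dd\tau .
\]
For $v\in L^1\cap L^2$, the Cauchy--Schwarz inequality gives
$|Tv(\xi,t)|^2\le C\lambda^d\int|\hat v(\tau\xi)|^2|\tau|^{d-1}\dd\tau$. Using the
first formula for $T$ and Plancherel's theorem, respectively, we obtain
\begin{equation}\label{eq:T}
\|Tv\|_\infty\le C\lambda^d\|v\|_{L^1},\qquad
\int_\sphere\sup_{t\in\R}|Tv(\xi,t)|^2\dd\sigma(\xi)\le C\lambda^d\|v\|_{L^2}^2 .
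\end{equation}
By homogeneity, it suffices to prove both assertions for $\|u\|_\infty\le1$, with
$\varepsilon_j$ replaced by $\lambda^s$.

2. \emph{Averaging along the orbit.} Fix $(\xi_0,t_0)$ and $r\in[1/\lambda,1]$, and
let $\Omega\coloneqq\{\xi\in\sphere:\|\xi-\xi_0\|\le r\}$. If $q=0$, all
integrations over $a$ below are omitted and $U=\mathrm{Id}$. Otherwise, the $q$-th
singular value of $\mathfrak g\ni X\mapsto X\xi$ is positive and continuous on
$\sphere$. Hence there are $X_1,\dots,X_q\in\mathfrak g$, with norms bounded
independently of $\xi_0$, such that the vectors $v_i\coloneqq X_i\xi_0$ are
orthonormal. They are orthogonal to $\xi_0$. Put
$U(a)\coloneqq\exp(\sqrt r\sum_ia_iX_i)\in G$. By Taylor's formula, there is
$c_0\in(0,1]$, depending only on $G$, such that
\begin{equation}\label{eq:bilip}
\|U(a)\xi_0-U(a')\xi_0\|\ge\tfrac12\sqrt r\,\|a-a'\|
\quad\text{for}\quad\|a\|,\|a'\|\le c_0 .
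\end{equation}
Fix a smooth probability density $\eta$ on $\R^q$ supported in $\|a\|\le c_0$, and set
\[
\bar Tv(\xi,t)\coloneqq\int\eta(a)\,Tv(U(a)\xi,t)\dd a=\int v(x)K_{\xi,t}(x)\dd x,
\]
where
\[
K_{\xi,t}(x)=\lambda^d\iint\eta(a)\hat\kappa(\tau)\,
\e^{2\pi\ii\lambda r\tau\varphi(a)}\dd\tau\dd a,\qquad
\varphi(a)\coloneqq\frac{t-\inn{x,U(a)\xi}}r .
\]
Since $u$ is $G$-invariant, we have $Tu=\bar Tu$.

3. \emph{Localization of the kernel.} Let $x\in B_{L+d}$, $\xi\in\Omega$ and
$|t-t_0|\le r$. On the support of $\eta$, the function $\varphi$ differs from the
affine function
\[
\ell(a)\coloneqq\frac{t_0-\inn{x,\xi_0}}r-\sum_{i=1}^qa_i\frac{\inn{x,v_i}}{\sqrt r}
\]
by a remainder that is uniformly bounded together with each of its derivatives. Put
$D(x)\coloneqq|\ell(0)|+\|\nabla\ell\|$, which does not depend on $(\xi,t)$. Then
$|\ell(a)|+2\|\nabla\ell\|\ge D(x)$ for $\|a\|\le1$. Hence there is a constant
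$D_0\ge1$ such that, for $D(x)>D_0$, the phase $\tau\varphi(a)/D(x)$ has uniformly
bounded derivatives, and its gradient in $(\tau,a)$ is bounded away from zero on the
support of the integrand. Integrating by parts $d+1$ times gives
\[
|K_{\xi,t}(x)|\le C\lambda^d\big(\lambda rD(x)\big)^{-d-1}
\quad\text{if}\quad D(x)>D_0 .
\]
As $\xi_0,v_1,\dots,v_q$ are orthonormal, the set $\{x\in B_{L+d}:D(x)\le\Lambda\}$
has volume at most $C\Lambda^{q+1}r^{1+q/2}$. Split $u=u_0+u_1$ with
$u_0\coloneqq u\one_{\{D\le D_0\}}$. Summing over dyadic values of $\Lambda$ and using
$q+1\le d$, we find
\begin{equation}\label{eq:tail}
\|u_0\|_{L^1}+\|u_0\|_{L^2}^2\le Cr^{1+q/2},\qquad
|\bar Tu_1(\xi,t)|\le C\frac{\lambda^dr^{1+q/2}}{(\lambda r)^{d+1}}
=C\lambda^s(\lambda r)^{q/2-d}.
\end{equation}
For $r=1/\lambda$, the estimates \eqref{eq:T} and \eqref{eq:tail} give
$|Tu(\xi_0,t_0)|\le C\lambda^s$. This is the first assertion.

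4. \emph{The square estimate.} Fix $\zeta\in\sphere$. By \eqref{eq:bilip}, the set of
all $a$ in the support of $\eta$ with $\zeta\in U(a)\Omega$ has diameter at most
$4\sqrt r$, and thus measure at most $Cr^{q/2}$. Jensen's inequality, Fubini's
theorem, \eqref{eq:T} and \eqref{eq:tail} imply
\[
\int_\Omega\sup_t|\bar Tu_0|^2\dd\sigma
\le\int\eta(a)\int_{U(a)\Omega}\sup_t|Tu_0|^2\dd\sigma\dd a
\le Cr^{q/2}\lambda^dr^{1+q/2}.
\]
After multiplication by $r^{1-d}$, the right-hand side equals
$C\lambda^{2s}(\lambda r)^{q+2-d}$. By \eqref{eq:tail}, the contribution of $u_1$ is
at most $C\lambda^{2s}(\lambda r)^{q-2d}$. Since $\lambda r\ge1$, this proves
\eqref{eq:square}.\hfill\qedsymbol

\section{Proof of Proposition \ref{prop:sum}}\label{app:sum}

1. \emph{Flat coordinates.} For $y\in\R^{d-1}$, let
$\varrho\coloneqq(1+\|y\|^2)^{1/2}$ and $\xi(y)\coloneqq(y,1)/\varrho$, so that
$\mathrm d\sigma=\omega_{d-1}^{-1}\varrho^{-d}\dd y$. Up to null sets, the sphere is
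the disjoint union of $2d$ rotated copies of $\xi(Y)$, where
$Y\coloneqq[-1,1]^{d-1}$. It suffices to estimate the integrals over
$\xi(Y)\times\R$. On $\R^{d-1}\times\R$, define
\[
\mu(y,t)\coloneqq\int_{\R^{d-1}}\psi(x',t-\inn{x',y})\dd x'
=\varrho^{-1}R\psi(\xi(y),t/\varrho).
\]
Then $N\coloneqq\iint|\mu|\varrho^{-d}\dd y\dd t\le\omega_{d-1}\|R\psi\|_{L^1(Z)}$, and
we have to show $\sum_j|I_j|\le CN$ for
\[
I_j\coloneqq\int_Y\int_\R g_j(\xi(y),t/\varrho)\,\mu(y,t)\dd t\,\varrho^{-d}\dd y .
\]
Choose an even $\phi$ with $\hat\phi\in\cc_c^\infty(\R)$ and $\hat\phi=1$ on $[-3,3]$,
and set $\phi_j\coloneqq2^j\phi(2^j\cdot)$. By the spectral assumption, we may replace
$\mu$ in $I_j$ by
\[
\mu_j(y,t)\coloneqq(\mu*_t\phi_j)(y,t)
=\iint\psi(x)\hat\phi(2^{-j}\tau)\,\e^{2\pi\ii\tau(t-\inn{x',y}-x_d)}\dd\tau\dd x .
\]
This function is bounded, and its frequencies $(-\tau x',\tau)$ lie in a ball of
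radius $C2^j$. Hence there is an even Schwartz function $k$ on $\R^d$, depending only
on $d$ and $L$, with
\begin{equation}\label{eq:repro}
\mu_j=\mu_j*k_j,\qquad k_j\coloneqq2^{jd}k(2^j\cdot).
\end{equation}

For $y\in Y$, the function $\mu(y,\cdot)$ is supported in $|t|\le\sqrt dL$. With
$L'\coloneqq\sqrt dL+1$, the decay of $\phi$ therefore gives
$\int_Y\int_{|t|>L'}|\mu_j|\le C2^{-j}N$. Let
$u_j(y,t)\coloneqq|g_j(\xi(y),t/\varrho)|$ on $Y\times[-L',L']$ and $u_j\coloneqq0$
elsewhere. It remains to prove
\begin{equation}\label{eq:goal}
\sum_j\int_{\R^d}u_j|\mu_j|\le CN .
\end{equation}
The map $(y,t)\mapsto(\xi(y),t/\varrho)$ is Lipschitz on $Y\times[-L',L']$. The image
of a box of side $r$ is thus covered by boundedly many products of a cap and an
interval of radius $r$. By the assumption and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mean}
\frac1{|P|}\int_P\sup_{t\in I}u_j(y,t)\dd y\le C(2^jr)^{-1/2}
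\end{equation}
for all cubes $P\subset\R^{d-1}$ and intervals $I$ of side $r\in[2^{-j},1]$.

2. \emph{Regular weights.} Let $a_j$ be the convolution of $u_j$ with
$2^{jd}(1+2^j\|\cdot\|)^{-2d-1}$ on $\R^d$. This function is continuous and
integrable. Being an average of translates of $Cu_j$, it also satisfies
\eqref{eq:mean}. Moreover,
\begin{equation}\label{eq:weights}
\begin{gathered}
0\le a_j\le C,\qquad a_j(z)\le(1+2^j\|z-z'\|)^{2d+1}a_j(z'),\\
a_j(y,t)\le C2^{-j}\varrho^{-d}\quad\text{for }\|y\|\ge2\sqrt d .
\end{gathered}
\end{equation}
By \eqref{eq:repro}, we have
$\int u_j|\mu_j|\le\int(u_j*|k_j|)|\mu_j|\le C\int a_j|\mu_j|<\infty$.

3. \emph{Removing the set where the finer scales are large.} For $0\le j\le J$, let
\[
A_j\coloneqq\sum_{i=j+1}^Ja_i,\qquad
A_j^*(y,t)\coloneqq\sup_{t'\in\R}\frac{A_j(y,t')}{(1+2^j|t-t'|)^2}.
\]
If $P\times I$ is a cube of side $2^{-j}$ and $t\in I$, then
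\[
A_j^*(y,t)\le C\sum_{i>j}\sum_{n\in\mathbb Z}(1+|n|)^{-2}
\sup_{t'\in I+n2^{-j}}a_i(y,t').
\]
By \eqref{eq:mean} for $a_i$ and $r=2^{-j}$, the mean of $A_j^*$ over the cube is at
most $C\sum_{i>j}2^{(j-i)/2}\le C$. Hence, for $K>0$, the set
$E_j\coloneqq\{A_j^*>K\}$ fills at most the fraction $C/K$ of each such cube. Summing
over a grid of cubes and using \eqref{eq:weights}, we get
\[
\big((a_j\one_{E_j})*|k_j|\big)(z)
\le a_j(z)\int_{E_j}(1+2^j\|z-z'\|)^{2d+1}|k_j(z-z')|\dd z'\le\frac{C_1}Ka_j(z).
\]
Fix $K\coloneqq2C_1$. Then \eqref{eq:repro} yields
$\int_{E_j}a_j|\mu_j|\le\frac12\int a_j|\mu_j|$. Therefore
\begin{equation}\label{eq:absorb}
\int a_j|\mu_j|\le2\int_{E_j^c}a_j|\mu_j|\le2\int b_j|\mu|,
\end{equation}
where
$b_j(y,t')\coloneqq\int_\R\one_{E_j^c}(y,t)\,a_j(y,t)\,|\phi_j(t-t')|\dd t$.

4. \emph{Summation.} If $(y,t)\notin E_j$, then
$1+A_j(y,t')\le(1+K)(1+2^j|t-t'|)^2$ for all $t'$. Together with \eqref{eq:weights}
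and the decay of $\phi$, this shows $b_j\le Ca_j(1+A_j)^{-2}$. Since
$a_j=A_{j-1}-A_j\le C$, it follows that
\[
\sum_{j=1}^Jb_j\le C\sum_{j=1}^J\Big(\frac1{1+A_j}-\frac1{1+A_{j-1}}\Big)\le C .
\]
For $\|y\|\ge2\sqrt d$, we use instead $b_j\le Ca_j$ and \eqref{eq:weights}.
Altogether, $\sum_jb_j\le C\varrho^{-d}$ on $\R^d$. Now Step~2 and \eqref{eq:absorb}
give \eqref{eq:goal}.\hfill\qedsymbol

\section{Proof of Lemma \ref{lem:null}}\label{app:null}

The proof uses the description of the null space of $R^*$ by spherical harmonics,
which goes back to Ludwig \cite{Lud66}. Let $\varphi$ be a smooth radial probability
density supported in $B_\delta$, $\delta<1$. Then $\phi\coloneqq R\varphi(\xi,\cdot)$
is a probability density supported in $[-\delta,\delta]$. Put
$e\coloneqq(f-g)*_t\phi$. By Fubini's theorem, $R^*e=(R^*(f-g))*\varphi$, which
vanishes on $\overline{B_L}$.

Let $Y$ be a real spherical harmonic of degree $l$, and let $P_l$ be the Gegenbauer
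polynomial of degree $l$ for $\sphere$ with $P_l(1)=1$. For $v\in\cc^\infty(\R)$,
$r\ge0$ and $\theta\in\sphere$, the Funk--Hecke formula states that
\[
R^*[Yv](r\theta)=Y(\theta)\,\Gamma_lv(r),\qquad
\Gamma_lv(r)\coloneqq\frac{c_d}2\int_{-1}^1v(rt)P_l(t)(1-t^2)^{\frac{d-3}2}\dd t .
\]
By Rodrigues' formula, $P_l(t)(1-t^2)^{(d-3)/2}$ is a nonzero multiple of the $l$-th
derivative of $(1-t^2)^{l+(d-3)/2}$. Write
$v^\pm(t)\coloneqq\frac12(v(t)\pm(-1)^lv(-t))$, so that $(v^+)^{(l)}$ is the even part
of $v^{(l)}$. Integration by parts gives
\begin{equation}\label{eq:FH}
\Gamma_lv(r)=c_{d,l}\,r^l\,S_{d+2l}\big[(v^+)^{(l)}\big](r),\qquad c_{d,l}\ne0 .
\end{equation}

The coefficient $e_Y(t)\coloneqq\int e(\xi,t)Y(\xi)\dd\sigma(\xi)$ is smooth. The
Funk--Hecke formula, applied to the integration in $\theta$, shows that
\[
\Gamma_le_Y(r)=\int_\sphere R^*e(r\theta)\,Y(\theta)\dd\sigma(\theta)=0
\quad\text{for}\quad0\le r\le L .
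\]
By \eqref{eq:FH} and the last assertion of Theorem~\ref{thm:char}, the function
$e_Y^+$ agrees on $[-L,L]$ with a polynomial $p_Y$ that satisfies $p_Y^{(l)}=0$.
Hence $Y(p_Y+e_Y^-)$ is continuous on $Z$ and equals $Ye_Y$ on $Z_L$. By
\eqref{eq:FH}, its image under $R^*$ vanishes on all of $\R^d$.

Let $V_n$ be the spherical convolution in $\xi$ with the probability kernel
proportional to $(1+\inn{\xi,\zeta})^n$. Then $V_ne$ is a finite linear combination
of functions $Ye_Y$. So there is $e_0\in\cc(Z)$ with $R^*e_0=0$ on $\R^d$ and
$e_0=V_ne$ on $Z_L$. Set $\tilde f\coloneqq f-e_0$. On $Z_L$, we have
\[
\tilde f=\big(f-V_n(f*_t\phi)\big)+V_n(g*_t\phi).
\]
The last term is bounded by $\|g\|_\infty$. Since $f$ is uniformly continuous on
$Z_{L+1}$, the first term is bounded by $\varepsilon$ for small $\delta$ and large
$n$.\hfill\qedsymbol

\section{Proof of Lemma \ref{lem:test}}\label{app:test}

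1. \emph{Construction.} Let $\xi_0$ lie on an orbit of dimension $q$, and put
$p\coloneqq\xi_0/2$. Choose orthonormal coordinates $x=(x_1,x')$ with
$x'=(u,z)\in\R^q\times\R^{d-1-q}$ such that $\xi_0=(1,0,0)$ and $\mathfrak g\xi_0$ is
the $u$-space. Variables in $\R^0$ are omitted. The function
$\Delta(x)\coloneqq\operatorname{dist}(x,Gp)^2$ is $G$-invariant and smooth in a
tubular neighborhood of $Gp$. The same holds for
$\vartheta(x)\coloneqq\|x\|^2+\frac14-\Delta(x)$, and
\begin{equation}\label{eq:phase}
\vartheta(x)-x_1=\|x-p\|^2-\Delta(x)\ge0 .
\end{equation}
If $u=0$ and $x$ is close to $p$, then $p$ is the point of $Gp$ nearest to $x$. There,
\eqref{eq:phase} vanishes, and so does its gradient. The Hessian of $\Delta$ at $p$
vanishes on the $u$-space. By Taylor's formula, we thus have near $p$ that
\[
\vartheta(x)=x_1+\inn{H(x)u,u}
\]
with a continuous symmetric matrix function $H$ satisfying $H(p)=\mathrm{Id}$. Choose
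$\delta\in(0,\frac18)$ such that this holds with $H\ge\frac12\mathrm{Id}$ for
$\|x-p\|\le2\delta$, and such that $\Delta$ is smooth where $\Delta<4\delta^2$.

Let $A\ge0$ be a smooth function of $\Delta$ that equals $1$ on $Gp$ and vanishes for
$\Delta\ge\delta^2$. Let $\chi\in\cc^\infty(\R^{d-1})$ equal $1$ for
$\|x'\|\le\frac14$ and vanish for $\|x'\|\ge\frac12$. Take a nonzero
$b\in\cc_c^\infty(\R)$ with $b\ge0$. The smooth function
$B(v)\coloneqq\int_{\R^q}b(v+\|y\|^2)\dd y$ is not identically zero and vanishes for
large $v$, so it is not a polynomial. Hence there is $\kappa_0\in\cc_c^\infty(\R)$ such
that $\kappa\coloneqq\kappa_0^{(d)}$ satisfies $\int\kappa B\ne0$. Define
\[
\Phi_\lambda(x)\coloneqq A(x)\,b\big(\lambda(\vartheta(x)-\tfrac12)\big),\qquad
\psi_\lambda(x)\coloneqq\lambda^d\kappa\big(\lambda(x_1-\tfrac12)\big)\chi(x').
\]
For large $\lambda$, both functions lie in $\cc_c^\infty(B_1)$. The first one is
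$G$-invariant and satisfies a).

2. \emph{Proof of b).} We have $\psi_\lambda=\partial_1^d\Psi_\lambda$ with
$\Psi_\lambda(x)\coloneqq\kappa_0(\lambda(x_1-\frac12))\chi(x')$. By \eqref{eq:dual},
$\xi_i^dR\psi_\lambda=\xi_1^dR[\partial_i^d\Psi_\lambda]$. Since
$\|\psi_\lambda\|_{L^1}\le C\lambda^{d-1}$ and
$\|\partial_i^d\Psi_\lambda\|_{L^1}\le C/\lambda$ for $i\ge2$, we obtain
\[
\|R\psi_\lambda(\xi,\cdot)\|_{L^1(\R)}
\le C\lambda^{d-1}\min\big\{1,(\lambda\|\xi'\|)^{-d}\big\}.
\]
Integration over the sphere gives $\|R\psi_\lambda\|_{L^1(Z)}\le C$. If $f$ is a
polynomial, so is $R^*f$, and integration by parts yields
$\int(R^*f)\psi_\lambda=\mathcal O(\|\Psi_\lambda\|_{L^1})\to0$. Polynomials are dense
in $\cc(Z_1)$, and $R\psi_\lambda$ is supported in $Z_1$. Now b) follows from
\eqref{eq:dual}.

3. \emph{First estimate in c).} Where
$\Phi_\lambda(x)\kappa(\lambda(x_1-\frac12))\ne0$, equation \eqref{eq:phase} gives
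$\|x-p\|^2\le\delta^2+C/\lambda$. For large $\lambda$, we thus have
$\|x-p\|\le2\delta$ and $\chi(x')=1$ there. In particular,
\begin{equation}\label{eq:plane}
\int\Phi_\lambda\psi_\lambda
=\int_\R R\Phi_\lambda(\xi_0,t)\,\lambda^d\kappa\big(\lambda(t-\tfrac12)\big)\dd t .
\end{equation}
The substitution $x=(\frac12+v/\lambda,\,y/\sqrt\lambda,\,z)$ has the Jacobian
$\lambda^{-1-q/2}=\lambda^{s-d}$. Hence
\[
\lambda^{-s}\int\Phi_\lambda\psi_\lambda
=\iiint_{\|x-p\|\le2\delta}A(x)\,\kappa(v)\,b\big(v+\inn{H(x)y,y}\big)\dd v\dd y\dd z .
\]
The integrands are uniformly bounded, and their supports lie in a fixed compact set
because $H\ge\frac12\mathrm{Id}$. By dominated convergence, the limit as
$\lambda\to\infty$ is
\[
\int_{\|z\|\le2\delta}\frac{A(\frac12,0,z)}{\sqrt{\det H(\frac12,0,z)}}\dd z\;
\int_\R\kappa B\ne0 .
\]

4. \emph{Second estimate in c).} Define $\kappa_1$ by
$\hat\kappa_1(\tau)\coloneqq\frac2{\omega_{d-1}}|\tau|^{1-d}\hat\kappa(\tau)$. Since
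$\hat\kappa(\tau)=(2\pi\ii\tau)^d\hat\kappa_0(\tau)$, the function $\hat\kappa_1$ and
its weak derivative are square integrable, so that $\kappa_1\in L^1(\R)$. By
\eqref{eq:dual}, \eqref{eq:W}, \eqref{eq:plane} and Parseval's identity,
\[
\int\Phi_\lambda\psi_\lambda
=\int_\R\W\Phi_\lambda\big(\xi_0,\tfrac12+v/\lambda\big)\,\kappa_1(v)\dd v .
\]
Proposition~\ref{prop:dyadic} and a) imply
$\|\W\Phi_\lambda\|_\infty\le C\sum_{j\ge0}2^{js}\min\{1,2^{-j}\lambda\}^{2d}
\le C\lambda^s$. The range $|v|>\lambda/4$ therefore contributes $o(\lambda^s)$. By
Step~3, for all large $\lambda$ there is $t_\lambda\in[\frac14,\frac34]$ with
$|\W\Phi_\lambda(\xi_0,t_\lambda)|\ge c\lambda^s$, where $c>0$ does not depend on
$\lambda$.\hfill\qedsymbol

\end{document}
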